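# The Moreau–Yosida Path for Planar Elasto-Plastic Torsion with Lipschitz Loads: Convergence of Order 3/4 up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Moreau–Yosida path for minimizing the Dirichlet energy subject to $|\nabla y|\le1$ is studied on smooth convex planar domains and on rectangles, for arbitrary Lipschitz loads. Without any hypothesis on the free boundary, the path is shown to converge in $H^1_0$ with order $\gamma^{-3/4}$, up to a logarithmic factor. The proof rests on a regularity theorem for the Lagrange multiplier, which belongs to $H^r$ for every $r<1/2$. An example with a $C^\infty$ load and a discontinuous multiplier shows that neither exponent can be increased. In the same setting, an accelerated path-following splitting method attains the error $O(k^{-3/2}\log^{5/2}k)$ with $k$ Poisson solves.

## Introduction

The stress potential of a twisted elasto-plastic bar is modeled by the problem

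$$
\text{minimize } J(y):=\frac12\int_\Omega|\nabla y|^2-\int_\Omega fy\quad\text{over } y\in H^1_0(\Omega)\quad\text{s.t. } |\nabla y|\le1\ \text{a.e.}\tag{P}
$$

Throughout, **$\Omega\subset\mathbb R^2$ is a bounded convex domain with $C^\infty$ boundary or a rectangle, and $f$ is Lipschitz continuous.** The load may change sign. We denote the solution by $y^*$. The Moreau–Yosida path consists of the solutions $y_\gamma$ of

$$
\text{minimize } J_\gamma(y):=J(y)+\frac\gamma2\int_\Omega\big((|\nabla y|-1)^+\big)^2\quad\text{over } y\in H^1_0(\Omega).\tag{P$_\gamma$}
$$

Its multiplier is $\lambda_\gamma:=\gamma(|\nabla y_\gamma|-1)^+$, and its value functional is $V(\gamma):=J_\gamma(y_\gamma)$.

Hintermüller and Rasch [15] proposed two splitting methods and a semismooth Newton method, all of which follow this path. They proved $y_\gamma\to y^*$ without a rate and, extending [14], steered $\gamma$ by a rational model of $V$. Since the subproblems become harder as $\gamma$ grows, the cost of these methods depends on how fast the path converges.

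This is a question about the multiplier $\lambda$ of (P). For constant $f$, (P) is an obstacle problem [6], and Brezis [4] proved that $\lambda$ is bounded, and continuous on convex domains. For general loads that reduction is unavailable. Multipliers were obtained as measures in [8] and in Lebesgue spaces in [1]; see the survey [18]. A multiplier in $L^2$ gives the classical rate $\gamma^{-1/2}$. To our knowledge, neither a larger exponent nor Sobolev regularity of $\lambda$ of any positive order was known for general loads, even smooth ones.

The multiplier is closely related to the transport density of Monge's problem. Both satisfy an ordinary differential equation along straight rays [12], and the difficulty is to compare neighboring rays. Transport densities obey $L^p$ estimates [10], but need not inherit Sobolev or $BV$ regularity from the data [11]. For obstacle problems with smooth data, on the other hand, the multiplier has locally bounded variation [5].

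Under the standing assumptions we prove that $\lambda\in H^r(\Omega)$ for all $r<1/2$ (Theorem 2.4), and that

$$
\|y_\gamma-y^*\|_{H^1_0}\le C\gamma^{-3/4}\log^{5/2}\gamma,\qquad
V(\gamma)=J(y^*)-\frac{\|\lambda\|^2}{2\gamma}+O(\gamma^{-3/2}\log^5\gamma)
$$

(Theorem 3.2). Neither strict complementarity nor regularity of the active set is assumed. The exponents $1/2$, $3/4$ and $3/2$ are optimal, even for $f\in C_c^\infty(\Omega)$ (Theorem 4.1). As a consequence, $k$ Poisson solves suffice for an error $O(k^{-3/2}\log^{5/2}k)$ (Theorem 5.2). The general bound for accelerated dual methods is $O(k^{-1})$ [3].

The main new tool is a minimum principle in the strip between two rays. It represents $\lambda$, on each level curve of $y^*$, as the upper envelope of functions without deep narrow valleys. The passage from regularity to a rate follows the idea of approximate source conditions [16]. It uses a generating function, as in Hamiltonian mechanics, and Córdoba's maximal inequality [9].

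*Notation.* We write $\|\cdot\|$ for the $L^2$ norm, $\|v\|_{H^1_0}:=\|\nabla v\|$ and $D:=\operatorname{diam}\Omega$. The projection onto the closed unit disc is $P$, and $q^\perp$ is $q$ rotated by $\pi/2$. Generic constants $c,C>0$ may depend on $\Omega$ and $f$.

Section 1 describes the multiplier along gradient lines, and Section 2 proves its regularity across them. The convergence order is derived in Section 3 and shown to be sharp in Section 4. Section 5 contains the path-following method.

## 1. The Path and the Multiplier

**1.1. One Path for Three Approaches.** The splitting functionals of [15] add to $J(y)$ either $\frac\gamma2\|\nabla y-p\|^2$, with $|p|\le1$, or $\frac\gamma2\|\nabla y-p\|^2+\frac\gamma2\|(|p|-1)^+\|^2$. Minimizing over $p$ gives $J_\gamma$ and $J_{\gamma/2}$, respectively. Our estimates therefore apply to all three regularizations.

**1.2. First-Order Optimality Conditions.** For convex $\Omega$, the theorem of Brezis and Stampacchia [7] gives $\|\Delta y^*\|_{L^p}\le\|f\|_{L^p}$ for $1<p<\infty$. Hence

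$$
\|\Delta y^*\|_{L^\infty}\le\|f\|_{L^\infty}.\tag{1.1}
$$

The constant in the $W^{2,p}$ estimate for the Dirichlet Laplacian grows linearly in $p$ [19]; on a rectangle one uses odd reflection. Thus $y^*$ has a compactly supported extension to $\mathbb R^2$ with

$$
\|y^*\|_{W^{2,p}}\le Cp\quad(p\ge2),\qquad |\nabla y^*(x)-\nabla y^*(x')|\le C\delta|\log\delta|\quad(|x-x'|\le\delta\le\tfrac13).\tag{1.2}
$$

The second bound is Morrey's inequality with $p$ of order $|\log\delta|$.

The following lemma is essentially known. We include a proof along the lines of [1, 10].

**Lemma 1.1** *There exists $\lambda\in L^2(\Omega)$ such that*

$$
-\Delta y^*-\operatorname{div}(\lambda\nabla y^*)=f,\qquad \lambda\ge0,\qquad\lambda(1-|\nabla y^*|)=0.\tag{1.3}
$$

*Proof.* Put $\rho=|\nabla y_\gamma|$, $q=\nabla y_\gamma/\rho$, $N=\rho+\lambda_\gamma$ and $a=Nq$, with $a=0$ where $\rho=0$. Then $-\operatorname{div}a=f$. The flux $a$ is a Lipschitz, strongly monotone function of $\nabla y_\gamma$, so $y_\gamma\in H^2(\Omega)$. Stampacchia's truncation argument gives $|y_\gamma|\le C$ uniformly in $\gamma$.

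On $\partial\Omega$ the field $a$ is normal. Hence $\int(\operatorname{div}a)^2-\int\partial_ia_j\partial_ja_i$ is the boundary integral of $|a|^2$ times the curvature [13, Thm. 3.1.1.1], and is nonnegative. On a rectangle it vanishes, by reflection. Moreover,

$$
\partial_ia_j\partial_ja_i=(q\cdot\nabla N)^2+\frac{2N}\rho(q^\perp\!\cdot\nabla\rho)(q^\perp\!\cdot\nabla N)+N^2(\operatorname{div}q)^2 .
$$

Since $\lambda_\gamma$ is a nondecreasing function of $\rho$, we obtain $\|q\cdot\nabla\lambda_\gamma\|\le\|f\|$. Testing the equation with $y_\gamma\lambda_\gamma$ yields

$$
\|\lambda_\gamma\|^2\le\int N\rho\lambda_\gamma=\int fy_\gamma\lambda_\gamma-\int y_\gamma N\,q\cdot\nabla\lambda_\gamma\le C(1+\|\lambda_\gamma\|).
$$

Let $\lambda$ be a weak accumulation point as $\gamma\to\infty$. We have $y_\gamma\to y^*$ in $H^1_0(\Omega)$ by [15, Thm. 1.3]. Passing to the limit in $a=\nabla y_\gamma+\lambda_\gamma P(\nabla y_\gamma)$ and $\lambda_\gamma(1-|P(\nabla y_\gamma)|)=0$ gives (1.3). ∎

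We fix any $\lambda\in L^2(\Omega)$ satisfying (1.3) and extend it by zero. Its uniqueness will follow from Theorem 3.2. From here through Section 4 we write

$$
y=y^*,\qquad\rho=|\nabla y|,\qquad q=\nabla y/\rho=(\cos\theta,\sin\theta),\qquad N=\rho+\lambda .
$$

Thus $\operatorname{div}(Nq)=-f$.

**1.3. Gradient Lines and Rays.** Let $x(s)$ parametrize an arc of the level set $\{y=t_0\}$ by arclength, in the direction $q^\perp$. Define the gradient lines by

$$
X_t=(q/\rho)(X),\qquad X(s,0)=x(s).
$$

They are unique by (1.2) and Osgood's criterion, and $y(X)=t_0+t$. If they remain in $\overline\Omega\cap\{\rho\ge1/2\}$ for $t_-\le t\le t_+$, we call their union a *flow box*. Functions on a flow box are regarded as functions of $(s,t)$.

**Lemma 1.2** *In a flow box, $X$ is locally bi-Lipschitz and $X_s=wq^\perp$ with $c\le w\le C$. The functions $\rho$ and $\theta$ belong to $H^1$. For a.e. $s$, the functions $w$ and $N$ have absolutely continuous representatives in $t$, and*

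$$
\rho w_t=\theta_s,\qquad \rho^2w\,\theta_t=\rho_s,\tag{1.4}
$$

$$
(\rho w)_t=w\Delta y/\rho,\qquad (Nw)_t=-fw/\rho.\tag{1.5}
$$

*For a.e. $s$, on every interval where $\rho(s,\cdot)=1$, the gradient line is straight and $w(s,\cdot)$ is affine.*

*Proof.* Consider the part $T$ of the box between two gradient lines. Let $F(t)$ be the integral of $\rho$ over its cross section at time $t$. The divergence theorem and (1.1) give $|F'|\le CF$. Since $|t|\le D$, all cross sections of $T$ have comparable lengths. This proves the assertions on $X$, the formula $dx=w\rho^{-1}ds\,dt$, and the first equation in (1.5). By (1.2), $\rho,\theta\in H^1$. The two components of $\partial_t(wq^\perp)=\partial_s(q/\rho)$ are the equations (1.4).

Next test $\operatorname{div}(Nq)=-f$ with $\chi(y)\eta_\varepsilon$. Here $\chi$ vanishes near the two end levels, and $\eta_\varepsilon=1_T\min(1,d/\varepsilon)$, where $d$ is the distance to the two lateral sides. These sides are tangent to $q$, so (1.2) gives $|q\cdot\nabla\eta_\varepsilon|\le C|\log\varepsilon|$ on a set of area $O(\varepsilon)$. As $N\in L^2$, the corresponding term tends to zero. Therefore $\int_T(N\rho\chi'-f\chi)=0$. Varying $T$ and $\chi$ proves the second equation in (1.5).

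Where $\rho(s,\cdot)=1$, the 1-Lipschitz function $y$ increases at unit rate along a unit speed curve, so the curve is straight. Fix an interval with rational endpoints, and consider the set of $s$ for which $\rho(s,\cdot)=1$ on that interval. On this set $\theta(s,t)=\theta(s,t')$, and hence $\theta_s(s,t)=\theta_s(s,t')$ almost everywhere. By (1.4), $w_t$ is independent of $t$ there. ∎

If a box ends on $\partial\Omega$ at $t=t_b$, then $\theta(\cdot,t_b)$ is the angle of a unit normal. Let $\kappa_\partial$ denote the correspondingly signed curvature. The last argument also gives, for a.e. $s$,

$$
\theta_s(s,t_b)=\kappa_\partial w(s,t_b),\qquad\text{and}\qquad w_t=\kappa_\partial w(s,t_b)\ \text{ near $t_b$ if $\rho(s,\cdot)=1$ there.}\tag{1.6}
$$

On almost every gradient line $\lambda=N-\rho$ is continuous. We discard the exceptional lines and call the closure of a component of $\{\lambda>0\}$ on a gradient line a *ray*.

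**Lemma 1.3** *The function $\lambda$ is bounded, and it is uniformly Lipschitz in $t$ along gradient lines. Moreover, there is $\delta_0>0$ with the following property. Suppose that the ends of a level arc of length $\delta\le\delta_0$ lie on rays which both extend over $[t_-,t_+]\ni0$. Then the arc generates a flow box over $[t_-,t_+]$. Its cross sections have length at most $C\delta$, and $1-\rho\le C\delta|\log\delta|$ in it.*

*Proof.* A ray is a segment on which $\rho=1$ and, by (1.5), $\lambda_t=-f-(1+\lambda)\Delta y$. Since $y$ increases strictly along it, at least one endpoint lies in $\Omega$, and $\lambda$ vanishes there. Gronwall's lemma gives the first assertion.

As long as the arc generates a flow box, its cross sections have length at most $C\delta$. Then (1.2) gives the bound on $1-\rho$, so $\rho$ cannot drop to $1/2$. The gradient vanishes at the corners of a rectangle. Near every boundary point with $\rho>0$, the zero level of $y$ coincides with $\partial\Omega$. Hence a cross section which meets $\partial\Omega$ is contained in $\partial\Omega$, and both rays end there. The box therefore extends as far as the two rays. ∎

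## 2. Regularity of the Multiplier

Fix an arc $\Sigma\subset\Omega\cap\{y=t_0\}\cap\{\rho\ge1/2\}$ of length at most $\delta_0$, where $t_0\ne0$. Replacing $(y,f)$ by $(-y,-f)$ if necessary, we assume $t_0>0$. All constants below are independent of $\Sigma$. We abbreviate $\lambda(s)=\lambda(s,0)$.

**2.1. Comparison Profiles.** If $\lambda(s)>0$, the ray through $x(s)$ is $x(s)+tq(s)$, $\alpha(s)\le t\le\beta(s)$. On it,

$$
w=1+\kappa(s)t,\qquad|\kappa(s)|\le\|f\|_{L^\infty}.
$$

Its upper endpoint lies in $\Omega$. We call $s$ *attached* if the lower endpoint lies on $\partial\Omega$.

For $|k|\le K:=\|f\|_{L^\infty}+1$ put $\bar w(t)=1+kt$ and

$$
\Phi_{s,k}(t):=\bar w(t)^+-1+\int_0^tf(x(s)+\tau q(s))\,\bar w(\tau)^+\,d\tau .
$$

Define

$$
A_k(s):=\max_{[0,\beta(s)]}\Phi_{s,k},\qquad B_k(s):=\max_{[\alpha(s),0]}\Phi_{s,k},\qquad E_k:=\min(A_k,B_k).
$$

Set $E_k(s):=0$ if $\lambda(s)=0$. These functions are nonnegative, bounded and uniformly Lipschitz in $k$. Since $\Phi_{s,k}$ is constant where $\bar w<0$, both maxima are attained at points with $\bar w\ge0$.

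For attached $s$, (1.6) gives $\kappa(s)=\kappa_\partial/(1+t_0\kappa_\partial)$. The denominator equals $1/w(s,-t_0)\ge c$. By Lemma 1.3, the lower endpoint depends Lipschitz continuously on attached $s$, and hence so does $\kappa$. Extend $\kappa$ from the attached points to a Lipschitz function $k_\partial:\Sigma\to[-K,K]$, and define

$$
E_\partial(s):=\begin{cases}\lambda(s)&\text{if $s$ is attached},\\ E_{k_\partial(s)}(s)&\text{otherwise.}\end{cases}
$$

**Lemma 2.1** *We have $E_k\le\lambda$ and $E_\partial\le\lambda$. If $\lambda(s)>0$, then $A_{\kappa(s)}(s)=\lambda(s)$. Furthermore,*

$$
|\lambda(s)-\lambda(s')|^2\le C\int_{-K}^K|E_k(s)-E_k(s')|\,dk+C|E_\partial(s)-E_\partial(s')|.\tag{2.1}
$$

*Proof.* On the part of a ray where $\bar w\ge0$, let $Z=\lambda\bar w+\Phi_{s,k}$. By (1.5),

$$
Z_t=-\frac Nw(\bar ww_t-kw).
$$

The bracket is the Wronskian of two affine functions and is therefore constant. Thus $Z$ is monotone. Since $Z\ge\Phi_{s,k}$ and $Z(0)=\lambda(s)$, it follows that $E_k(s)\le\lambda(s)$.

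For $k=\kappa(s)$ the function $Z$ is constant. Hence $\Phi_{s,k}\le\lambda(s)$, with equality at each endpoint in $\Omega$. This gives $A_{\kappa(s)}(s)=\lambda(s)$, and also $E_{\kappa(s)}(s)=\lambda(s)$ if $s$ is not attached.

Now let $d=\lambda(s)-\lambda(s')>0$, and recall that $d\le C$. If $s$ is attached, then $E_\partial(s)-E_\partial(s')\ge d$. Otherwise $E_k(s)-E_k(s')\ge d/2$ whenever $|k-\kappa(s)|\le cd$. In both cases (2.1) follows. ∎

**2.2. A Minimum Principle between Two Rays.** In the next statement the strip between the two rays may contain any configuration of elastic regions and shorter rays.

**Proposition 2.2** *Let $E$ be $E_\partial$ or one of the $E_k$. For $s_1<s_2$ outside a null set, put $\delta=s_2-s_1$ and $\omega=\delta|\log\delta|$. Then, for every integer $j\ge1$,*

$$
\big|\{s\in(s_1,s_2):E(s)<\min(E(s_1),E(s_2))-Cj\omega\}\big|\le2^{-j}\delta .
$$

*Proof.* We may assume that $E_*:=\min(E(s_1),E(s_2))>0$. We first treat $E=E_k$.

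*Step 1: the strip.* For each of the two rays choose maximizers in the definitions of $A_k$ and $B_k$ at which $\bar w\ge0$. Let $t_+$ be the smaller of the two positive maximizers and $t_-$ the larger of the two negative ones. Lemma 1.3 provides a flow box over

$$
Q=(s_1,s_2)\times(t_-,t_+),
$$

and $\bar w\ge0$ on $Q$. Write $\Phi=\Phi_{s_1,k}$ and $f_1(t)=f(X(s_1,t))$. Then

$$
1-\rho+|f/\rho-f_1|\le C\omega\ \text{ in }Q,\qquad\Phi(t_\pm)\ge E_*-C\omega.\tag{2.2}
$$

Moreover, $|\Phi_{s,k}-\Phi|\le C\omega$ on the part of each ray that lies in $Q$.

Define

$$
Z=(N-1)\bar w+\Phi,\qquad Z_1=(\rho-1)\bar w+\Phi .
$$

By (1.5) and (2.2),

$$
\bar ww_t-kw=-\frac wN\big(Z_t+\bar w(f/\rho-f_1)\big)=-\frac wNZ_t+O(\omega).\tag{2.3}
$$

Choose $b_0=E_*-C\omega$ so that $Z\ge Z_1\ge b_0$ at $t=t_\pm$. For $b\le b_0$, both

$$
\varphi=(b-Z)^+\quad\text{and}\quad\varphi_1=(b-Z_1)^+
$$

vanish at $t=t_\pm$. We have $\varphi_1\in H^1(Q)$. For $\varphi$, only the derivative $\varphi_t\in L^2(Q)$ is available.

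*Step 2: the basic inequality.* We claim that

$$
\iint_Q\rho w_t(\bar w\varphi)_t\le0.\tag{2.4}
$$

The angle $\theta$ is constant on each lateral side of $Q$, and $\varphi_1$ vanishes on the other two sides. The Jacobian of $(\theta,\bar w\varphi_1)$ therefore has integral zero. Using (1.4), we get

$$
\iint_Q\rho w_t(\bar w\varphi_1)_t=\iint_Q\theta_t(\bar w\varphi_1)_s=-\iint_{\{\varphi_1>0\}}\frac{\bar w^2\rho_s^2}{\rho^2w}\le0 .
$$

The difference $\varphi-\varphi_1$ vanishes where $\lambda=0$ and at $t=t_\pm$. For a.e. $s$, the factor $\rho w_t$ is constant on each component of $\{\lambda(s,\cdot)>0\}$. Integrating over these components gives $\int\rho w_t(\bar w(\varphi-\varphi_1))_t\,dt=0$. This proves (2.4).

*Step 3: decay of level sets.* Put $I=\iint_Q|\varphi_t|$, so that $\iint_Q\varphi\le CI$. Write $\rho w_t=(\rho w)_t-\rho w(\log\rho)_t$ and integrate by parts in $t$. Since $(\rho w)_t$ is bounded and $\log\rho=O(\omega)$,

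$$
\iint_Q\rho w_t\varphi=-\iint_Q\rho w\varphi_t+O(\omega I).\tag{2.5}
$$

Thus (2.4) yields $\iint_Q\rho(\bar ww_t-kw)\varphi_t\le C\omega I$. On $\{\varphi>0\}$ we have $Z_t=-\varphi_t$, so (2.3) implies

$$
\iint_Q\varphi_t^2\le C\omega I.\tag{2.6}
$$

Let $z(s)=\min_tZ(s,t)$. Then $(b-z(s))^+\le\int|\varphi_t|\,dt$, and $\varphi(s,\cdot)=0$ unless $z(s)<b$. The Cauchy–Schwarz inequality and (2.6) give

$$
\int_{s_1}^{s_2}\big((b-z)^+\big)^2\,ds\le C\omega^2|\{z<b\}|\qquad\text{for all }b\le b_0 .
$$

Consequently $|\{z<b-C\omega\}|\le\frac12|\{z<b\}|$, and by iteration $|\{z<b_0-Cj\omega\}|\le2^{-j}\delta$.

*Step 4: return to $E$.* It remains to check that

$$
E(s)\ge\min(E_*,z(s))-C\omega.\tag{2.7}
$$

If $\lambda(s)=0$, then $z(s)\le\rho(s,0)-1\le0$, and (2.7) holds. Suppose $\lambda(s)>0$. If $\beta(s)\ge t_+$, then $A_k(s)\ge\Phi(t_+)-C\omega\ge E_*-C\omega$. Otherwise $N=1$ at $t=\beta(s)$, and

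$$
A_k(s)\ge\Phi(\beta(s))-C\omega=Z(s,\beta(s))-C\omega\ge z(s)-C\omega .
$$

The same argument applies to $B_k(s)$. This proves the proposition for $E_k$.

*Step 5: the function $E_\partial$.* Take $k=k_\partial(s_1)$ and redefine $B_k:=+\infty$ at attached points. By Lemma 2.1 and the Lipschitz dependence on $k$,

$$
E_\partial=\min(A_k,B_k)+O(\delta)\quad\text{on }[s_1,s_2]\cap\{\lambda>0\}.
$$

If at least one of $s_1,s_2$ is not attached, choose $t_-$ using only the unattached rays. An attached ray extends at least as far downwards, by the proof of Lemma 1.3. Steps 1–4 then apply unchanged.

If both are attached, take $t_-=-t_0$. Now $\varphi$ and $\varphi_1$ are only known to vanish at $t_+$. By (1.6), the two computations of Step 2 give (2.4) with right-hand side

$$
-\int_{s_1}^{s_2}\kappa_\partial w\bar w\varphi\,\big|_{t=t_-}ds .
$$

The right-hand side of (2.5) acquires the term $-\int\rho w\varphi|_{t=t_-}ds$. Altogether, the additional term in the upper bound of Step 3 is

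$$
\int_{s_1}^{s_2}(k\rho-\kappa_\partial\bar w)\,w\varphi\,\big|_{t=t_-}ds .
$$

The bracket vanishes at $s_1$ by (1.6), so it is $O(\omega)$. Also $\int\varphi|_{t=t_-}ds\le I$. Hence (2.6) remains valid. In Step 4, either $s$ is attached and $B_k(s)=+\infty$, or the lower endpoint lies in the strip and has $N=1$. Thus (2.7) remains valid as well. ∎

**2.3. Almost Half a Derivative.** A sequence without deep narrow valleys has controlled variation.

**Lemma 2.3** *Let $0\le b_1,\dots,b_n\le M$ satisfy $b_j\ge\min(b_i,b_l)-\mu(l-i)$ whenever $i<j<l$. Then*

$$
\sum_j|b_{j+1}-b_j|\le2M+2\mu n(1+\log n).
$$

*Proof.* We delete terms, keeping the original indices. An interior term whose value lies between those of its neighbors can be deleted without changing the variation. When no such term remains, the sequence alternates.

Suppose it has $m\ge1$ interior minima. The index intervals spanned by their neighbors do not overlap, so one has length at most $n/m$. Deleting that minimum lowers the variation by at most $2\mu n/m$. After the subsequent free deletions, at most $m-1$ interior minima remain. Repeat this until there are none. The remaining variation is at most $2M$. ∎

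**Theorem 2.4** *For $0<h\le1/3$,*

$$
\iint_{\{x,x'\in\mathbb R^2:\ |x-x'|\le h\}}|\lambda(x)-\lambda(x')|^2\,dx\,dx'\le Ch^3|\log h|^3.\tag{2.8}
$$

*In particular, $\lambda\in L^\infty(\Omega)\cap H^r(\Omega)$ for every $r<1/2$.*

*Proof.* Let $L=|\log h|$. We may assume that $h$ is small. We first show that, on $\Sigma$,

$$
\iint_{|s-s'|\le h}|\lambda(s)-\lambda(s')|^2\,ds\,ds'\le Ch^2L^3.\tag{2.9}
$$

This is immediate if $\Sigma$ is shorter than $2h$. Otherwise divide $\Sigma$ into $n$ equal cells of length between $h$ and $2h$, where $2\le n\le1/h$. Choose one point $\sigma_i$ in each cell, independently and uniformly.

Fix a function $E$ as in Proposition 2.2, and indices $i<j<l$. Condition on $\sigma_i$ and $\sigma_l$, and apply the proposition with the integer $\lceil8L\rceil$. The inequality

$$
E(\sigma_j)\ge\min(E(\sigma_i),E(\sigma_l))-ChL^2(l-i)
$$

fails with probability at most $h^4$. It therefore holds for all triples outside an event of probability at most $h$. On that event the variation is at most $C/h$. Lemma 2.3 gives

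$$
\mathbb E\sum_i|E(\sigma_{i+1})-E(\sigma_i)|\le CL^3 .
$$

By (2.1), the same bound holds for $\mathbb E\sum_i|\lambda(\sigma_{i+1})-\lambda(\sigma_i)|^2$. This controls the pairs in (2.9) that lie in adjacent cells. Pairs in one cell are compared through an adjacent cell. Thus (2.9) holds.

Cover the compact set $\{x\in\overline\Omega:\rho=1\}$ by the relative interiors of finitely many small flow boxes. For small $h$, points $x,x'\in\Omega$ with $|x-x'|\le h$ and $\lambda(x)>0$ lie in a common box. Their coordinates differ by at most $Ch$. Since $\lambda$ is Lipschitz in $t$, integration of (2.9) over the levels bounds the contribution of these pairs by $Ch^3L^3$. Pairs with one point outside $\Omega$ contribute $O(h^3)$. This proves (2.8). Summation over dyadic $h$ bounds the Gagliardo seminorm of every order $r<1/2$. ∎

## 3. Convergence Order of the Path

**3.1. The Path Value Functional.** Put $e=y_\gamma-y$ and

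$$
R(\gamma):=V(\gamma)-J(y)+\frac{\|\lambda\|^2}{2\gamma}.
$$

By (1.3), every $v\in H^1_0(\Omega)$ satisfies

$$
J(v)-J(y)-\tfrac12\|\nabla(v-y)\|^2=-\int\lambda\nabla y\cdot\nabla(v-y)=-\int(f+\Delta y)(v-y).\tag{3.1}
$$

Let $S:=\max(1,|\nabla y_\gamma|)-\nabla y\cdot\nabla y_\gamma\ge0$. On $\{\lambda>0\}$ we have $\nabla y\cdot\nabla e=\lambda_\gamma/\gamma-S$. Hence

$$
R(\gamma)=\tfrac12\|\nabla e\|^2+\frac1{2\gamma}\|\lambda_\gamma-\lambda\|^2+\int\lambda S.\tag{3.2}
$$

An upper bound for $V(\gamma)$ thus controls both errors. The trivial bound $V(\gamma)\le J(y)$ gives the classical rate $\gamma^{-1/2}$.

**3.2. Construction of a Competitor.** Let $u\ge0$ be the standard mollification of $\lambda$ at scale $h$, and set

$$
G(x):=1+\sup_{|\xi|=1}\int_{-D}^D|\nabla u(x-\tau\xi)|\,d\tau,\qquad x\in\Omega .
$$

Since $\lambda$ is bounded, $|D^ju|\le Ch^{-j}$ for $j\le2$, and $G\le C/h$. We want to increase the slope of $y$ along the rays by $u/\gamma$ without creating a larger violation elsewhere.

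**Proposition 3.1** *Let $\Lambda\ge1$, and suppose that $\bar y\in C^\infty(\mathbb R^2)$ satisfies $|D^2\bar y|\le\Lambda$ on $\mathbb R^2$ and $|\nabla\bar y-\nabla y|\le\gamma^{-2}$ on $\Omega$. There is a constant $C_0$, depending only on $\Omega$ and $f$, such that for $C_0\Lambda\gamma^{-1/2}\le h\le1$,*

$$
R(\gamma)\le\frac{\|\lambda-u\|^2}{2\gamma}+C\frac{\Lambda^2}{\gamma^2}\|G\|^2 .
$$

*Proof.* Choose a smooth $\zeta$ with $0\le\zeta\le1$, $\zeta=0$ on $[0,\frac12]$ and $\zeta=1$ on $[\frac34,\infty)$. With $\hat p=p/|p|$, define

$$
H(x,p):=\zeta(|p|)\int_0^{y(x)}u(x-\tau\hat p)\,d\tau .
$$

Then

$$
|H_x|+|H_p|\le CG(x),\qquad|H_p|\le C|y(x)|/h,\qquad|H_{pp}|\le C/h^2,
$$

and

$$
\hat p\cdot H_x=\zeta(|p|)\big[u(x)-u(x-y(x)\hat p)\,(1-\hat p\cdot\nabla y(x))\big]\le u(x).\tag{3.3}
$$

For $x\in\overline\Omega$, determine $z$ and $p$ from

$$
z=x+\gamma^{-1}H_p(x,p),\qquad p=\nabla\bar y(z).\tag{3.4}
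$$

If $C_0$ is large, this is a contraction in $z$. Its solution is of class $C^1$ in $x$ and satisfies $|z-x|\le|y(x)|\le\operatorname{dist}(x,\partial\Omega)$. Hence $z\in\overline\Omega$, and

$$
|p|\le1+\gamma^{-2},\qquad|z-x|\le CG/\gamma,\qquad|p-\nabla y(x)|\le C\Lambda G/\gamma.\tag{3.5}
$$

Define

$$
\bar v(x):=\bar y(z)+p\cdot(x-z)+\gamma^{-1}H(x,p),\qquad v:=y+\bar v-\bar y .
$$

On $\partial\Omega$ we have $H=0$ and $z=x$, so $v\in H^1_0(\Omega)$. By (3.4), the expression defining $\bar v$ is stationary in $z$ and $p$. Therefore

$$
\nabla v=p+\gamma^{-1}H_x(x,p)+O(\gamma^{-2}).
$$

In particular, $|\nabla(v-y)|\le C\Lambda G/\gamma$.

For $|p|\ge1/2$ we use $|p+a|\le|p|+\hat p\cdot a+|a|^2$ together with (3.3). For $|p|<1/2$ we have $H_x=0$. In both cases

$$
|\nabla v|\le1+u/\gamma+CG^2/\gamma^2 .
$$

Since $G^2\le C\gamma$, the penalty term of $v$ is at most $\|u\|^2/(2\gamma)+C\gamma^{-2}\|G\|^2$.

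Finally, let $g(x):=H(x,\nabla y(x))$, which belongs to $H^1_0(\Omega)$. Taylor's formula and (3.5) give

$$
v-y=g/\gamma+O(\Lambda G^2/\gamma^2).
$$

Almost everywhere on $\{\rho=1\}$ we have $D^2y\,\nabla y=0$, so (3.3) gives $\nabla y\cdot\nabla g=u$ there. Thus $\int(f+\Delta y)g=\int\lambda u$. As $f+\Delta y$ is bounded, (3.1) yields

$$
J_\gamma(v)-J(y)\le-\frac1\gamma\int\lambda u+\frac{\|u\|^2}{2\gamma}+C\frac{\Lambda^2}{\gamma^2}\|G\|^2 .
$$

The assertion follows from $V(\gamma)\le J_\gamma(v)$. ∎

**3.3. The Error Estimate.** We use the following theorem of Córdoba [9]. Let $\mathcal M_hU(x)$ be the supremum of the averages of $|U|$ over all $1\times h$ rectangles containing $x$. Then

$$
\|\mathcal M_hU\|_{L^2(\mathbb R^2)}^2\le C|\log h|\,\|U\|_{L^2(\mathbb R^2)}^2\qquad(0<h\le\tfrac13).
$$

**Theorem 3.2** *Let $\Omega\subset\mathbb R^2$ be a smooth bounded convex domain or a rectangle, and let $f$ be Lipschitz. For all $\gamma\ge2$,*

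$$
0\le R(\gamma)\le C\gamma^{-3/2}\log^5\gamma,
$$

$$
\|y_\gamma-y^*\|_{H^1_0}\le C\gamma^{-3/4}\log^{5/2}\gamma,\qquad\|\lambda_\gamma-\lambda\|\le C\gamma^{-1/4}\log^{5/2}\gamma .
$$

*Proof.* It suffices to consider large $\gamma$. Let $\bar y$ be the mollification of the extension of $y$ at scale $\gamma^{-3}$. By (1.2) with $p=\log\gamma$, it satisfies the hypothesis of Proposition 3.1 with $\Lambda=C\log\gamma$. Take $h=C_0\Lambda\gamma^{-1/2}$ and $L=|\log h|\le C\log\gamma$. Put

$$
U(x):=h^{-3}\int_{B_{2h}(x)}|\lambda(x')-\lambda(x)|\,dx' .
$$

Theorem 2.4 gives $\|\lambda-u\|^2\le ChL^3$ and $\|U\|_{L^2(\mathbb R^2)}^2\le CL^3/h$.

The gradient of the mollifier has mean zero. Hence $|\nabla u(x)|\le CU(x')$ for a.e. $x'\in B_h(x)$. Each line integral in the definition of $G$ is therefore bounded by a multiple of the average of $U$ over a $(2D+2h)\times2h$ rectangle centered at $x$. After rescaling, Córdoba's theorem gives $\|G\|^2\le CL^4/h$. Consequently

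$$
R(\gamma)\le C\Big(\frac{hL^3}\gamma+\frac{\Lambda^2L^4}{\gamma^2h}\Big)\le C\gamma^{-3/2}\log^5\gamma .
$$

The remaining assertions follow from (3.2). ∎

The theorem covers the test problems P1 and P2 of [15]. It also shows that the model function $C_1-C_2/(E+\gamma)$ used there represents $V$ up to $O(\gamma^{-3/2}\log^5\gamma)$, if $C_1=J(y^*)$, $C_2=\|\lambda\|^2/2$ and $E>0$ is fixed.

## 4. Sharpness of the Exponents

The obstruction to faster convergence is a free boundary which contains a ray.

**Theorem 4.1** *For every $\Omega$ as in Theorem 3.2 there exists $f\in C_c^\infty(\Omega)$ whose multiplier jumps across a line segment. In particular $\lambda\notin H^{1/2}(\Omega)$. For this load and all large $\gamma$,*

$$
c\gamma^{-3/2}\le\tfrac12\|y_\gamma-y^*\|_{H^1_0}^2\le R(\gamma)\le C\gamma^{-3/2}.
$$

*Proof.* We construct a compactly supported solution. Problems (P) and (P$_\gamma$) are invariant under translations and under $y\mapsto ay(\cdot/a)$, $f\mapsto a^{-1}f(\cdot/a)$. We may therefore assume that $\Omega$ contains its support.

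*Step 1: the data.* Let

$$
\mathcal K=\{-2\le x_2\le0,\ |x_1|\le b(x_2)\}
$$

be a compact convex set with $C^\infty$ boundary and $b(0)=b(-2)=1$. Its top and bottom are flat. Outside $\mathcal K$, put $d=\operatorname{dist}(\cdot,\mathcal K)$ and $\nu=\nabla d$. Then $x_1\nu_1\ge|\nu_1|$.

The problem $\Delta v_0=x_1$ with zero Cauchy data on $\partial\mathcal K$ has a formal power series solution in $d$ with smooth coefficients. By Borel's lemma there is a compactly supported $v_0$, smooth up to the boundary of the exterior of $\mathcal K$, such that $\Delta v_0-x_1$ vanishes to infinite order on $\partial\mathcal K$. Near this boundary,

$$
v_0=d^2(x_1/2+d\,a_0)
$$

with a smooth function $a_0$. Hence, for some $d_0>0$ and all $d\le d_0$,

$$
\partial_1v_0=d\nu_1(x_1+3da_0)+d^2/2+d^3\partial_1a_0\ge d^2/4,\qquad|\nabla v_0|\le Cd .
$$

Set $v_0=0$ on $\mathcal K$.

Choose a smooth nondecreasing function $\vartheta(d)$ which vanishes for $d\le d_0/2$, is positive at $d_0$, equals $1$ for large $d$, and satisfies $x_1^2(\vartheta')^2\le\vartheta/2$. This is possible because it suffices to have $(\sqrt\vartheta)'\le c/(1+d)$. For $y_0=x_1(1-\vartheta(d))$ we obtain

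$$
|\nabla y_0|^2\le(1-\vartheta)^2+x_1^2(\vartheta')^2\le1-\vartheta/2,\qquad|\nabla y_0-(1,0)|\le C\sqrt\vartheta .
$$

Put $y=y_0-\varepsilon v_0\in C^{1,1}$. For $0<d\le d_0$,

$$
|\nabla y|^2\le1-\vartheta/2-\varepsilon d^2/2+C\varepsilon d\sqrt\vartheta+C\varepsilon^2d^2 .
$$

For $d\ge d_0$ we have $|\nabla y|^2\le1-\vartheta(d_0)/2+C\varepsilon$. Thus $y$ is feasible for small $\varepsilon>0$. Since $y\nabla y\cdot\nu\ge-C\varepsilon d$ near $\mathcal K$, we may fix $\varepsilon$ so that also

$$
y\nabla y\cdot\nu\ge-d/4\qquad(0<d\le d_0/2).\tag{4.1}
$$

Define

$$
\lambda=\frac\varepsilon2\big(b(x_2)^2-x_1^2\big)1_{\mathcal K},\qquad f=\begin{cases}\varepsilon x_1&\text{on }\mathcal K,\\-\Delta y&\text{elsewhere.}\end{cases}
$$

Then $f\in C_c^\infty$ and (1.3) holds, so $y=y^*$. The multiplier jumps across $(-1,1)\times\{0\}$.

*Step 2: the upper bound.* Proposition 3.1 applies with constant $\Lambda$. Since $\lambda\in BV\cap L^\infty$, we have $\|\lambda-u\|^2\le Ch$. The function $b^2\,1_{[-2,0]}$ has bounded variation. Hence $|\nabla u(x)|\le C+W(x_2)$, where $\|W\|_{L^1(\mathbb R)}\le C$ and $0\le W\le C/h$.

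It follows that $G\le C(1+MW(x_2))$, with $M$ the one-dimensional Hardy–Littlewood maximal operator. Thus $\|G\|^2\le C/h$, and $R(\gamma)\le C\gamma^{-3/2}$. From now on put $h=\gamma^{-1/2}$. By (3.2),

$$
\|\lambda_\gamma-\lambda\|^2\le Ch,\qquad\int\lambda S\le Ch^3.\tag{4.2}
$$

*Step 3: the exterior layer.* Write $\|\nabla e\|=ah^{3/2}$. We must show that $a\ge c$. Let $\eta=\min(d^2/h^2,1)$ and $\varphi=y\eta$, so that $\|\nabla\varphi\|\le Ch^{-1/2}$.

On $\{\lambda_\gamma>0\}$, the vector $q_\gamma=P(\nabla y_\gamma)$ has unit length and satisfies $|q_\gamma-\nabla y|\le|\nabla e|$. By (4.1),

$$
q_\gamma\cdot\nabla\varphi\ge\eta/2-Ch^{-1}|\nabla e|\,1_{\Omega\setminus\mathcal K}
$$

on that set. Subtracting the two optimality conditions gives $\int\lambda_\gamma q_\gamma\cdot\nabla\varphi=-\int\nabla e\cdot\nabla\varphi$. With (4.2) we conclude that

$$
\int\lambda_\gamma\eta\le Cah.\tag{4.3}
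$$

*Step 4: comparison across the flat side.* Choose $0\le\chi\in C_c^\infty(-\frac12,\frac12)$ with integral one, and put

$$
\Pi(x_2):=\int\chi(x_1)\,\partial_1e\,dx_1=-\int\chi'(x_1)\,e\,dx_1 .
$$

Then $|\Pi(x_2)-\Pi(x_2')|\le C|x_2-x_2'|^{1/2}ah^{3/2}$.

Just above the flat side, $\partial_1y\ge1-Cx_2^2$, and so $\partial_1e\le h^2\lambda_\gamma+Cx_2^2$. For $0<\tau<1/2$, (4.3) bounds the mean of $\Pi$ over $(\tau h,2\tau h)$ from above by $Ch^2(\tau^2+a\tau^{-3})$.

Just below the flat side, $\partial_1e=h^2\lambda_\gamma-S$, and $\lambda\ge c$ for $|x_1|\le1/2$. For $T\ge1$ and small $h$, (4.2) bounds the mean of $\Pi$ over $(-Th,0)$ from below by $h^2(c-CT^{-1/2})$. Comparing the two means gives

$$
c\le C\big(T^{-1/2}+\tau^2+a\tau^{-3}+aT^{1/2}\big).
$$

Fixing $T$ large and $\tau$ small yields $a\ge c$. ∎

For this load, no model $C_1-C_2/(E+\gamma)$ with fixed coefficients approximates $V$ up to $o(\gamma^{-3/2})$.

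## 5. Path-Following with Poisson Solves

One step of the projection splitting method [15, Alg. 2.1] maps $z$ to the solution $T_\gamma z\in H^1_0(\Omega)$ of

$$
-(1+\gamma)\Delta T_\gamma z=f-\gamma\operatorname{div}P(\nabla z).
$$

This is a gradient step for $J_\gamma$ in $H^1_0(\Omega)$ with step size $(1+\gamma)^{-1}$. We add Nesterov's extrapolation [17], in the form given in [2], and restart whenever $\gamma$ is updated.

**Algorithm 5.1 (Accelerated Splitting)**

1. **Initialization.** Set $y^0:=0$ and $\ell:=1$.
2. **Inner Iteration.** Set $\gamma:=4^\ell$, $v_0:=z_1:=y^{\ell-1}$ and $t_1:=1$. For $j=1,\dots,\lceil8\sqrt{1+\gamma}\,\rceil$ compute
$$
v_j:=T_\gamma z_j,\qquad t_{j+1}:=\frac{1+\sqrt{1+4t_j^2}}2,\qquad z_{j+1}:=v_j+\frac{t_j-1}{t_{j+1}}(v_j-v_{j-1}).
$$
3. **Update.** Let $y^\ell$ be the last $v_j$, increase $\ell$ by one, and return to step 2.

**Theorem 5.2** *Under the assumptions of Theorem 3.2, let $k$ be the total number of exact Poisson solves used to compute $y^\ell$, $\ell\ge1$. Then*

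$$
\|y^\ell-y^*\|_{H^1_0}\le Ck^{-3/2}\log^{5/2}k .
$$

*Proof.* On $H^1_0(\Omega)$, the functional $J_\gamma$ is 1-strongly convex and has a $(1+\gamma)$-Lipschitz gradient. By [2, Thm. 4.4], whose proof holds in Hilbert space,

$$
\tfrac12\|v_j-y_\gamma\|_{H^1_0}^2\le J_\gamma(v_j)-V(\gamma)\le\frac{2(1+\gamma)}{(j+1)^2}\|v_0-y_\gamma\|_{H^1_0}^2 .
$$

Each inner loop therefore reduces the distance to $y_\gamma$ by a factor of at least four. With Theorem 3.2,

$$
\|y^\ell-y^*\|_{H^1_0}\le\tfrac14\|y^{\ell-1}-y^*\|_{H^1_0}+C\,2^{-3\ell/2}\ell^{5/2}.
$$

Since $1/4<2^{-3/2}$, the error is at most $C2^{-3\ell/2}\ell^{5/2}$. Finally, $c2^\ell\le k\le C2^\ell$. ∎

## 6. Conclusions

For Lipschitz loads on smooth convex planar domains and rectangles, the worst-case order of the Moreau–Yosida path for $|\nabla y|\le1$ is $3/4$, up to a logarithmic factor. The order comes from the multiplier, which has every Sobolev regularity below one half and may jump even when the load is smooth.

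We do not know whether the logarithms in Theorem 3.2 are necessary. Theorem 5.2 is an upper bound, and we do not claim that it is optimal among all methods based on Poisson solves. Variable thresholds and higher dimensions are not covered. In particular, Proposition 2.2 uses the fact that two rays in the plane bound a strip.
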